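# Stabilization of uncertain systems with randomization: how many bits can an imprecise actuator use?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider autoregressive plants with interval coefficients, controlled over a finite rate channel with Markovian losses, and ask what can be gained by randomization. The coefficients vary arbitrarily but do not depend on the random choices. For unstable scalar plants, a randomized quantizer with a fixed number of symbols attains exactly the optimal worst-case second moment of unquantized feedback, at every time and for every loss pattern. No deterministic finite rate scheme does so. Hence mean square stabilization, whenever possible, costs less than five bits more than for the most unstable known plant in the family. For quadratically stabilizable plants of order $n$ and a lossless channel, the excess is at most $n+O(\log n)$ bits. For scalar plants we also find the exact condition for almost sure exponential stabilization. If the coefficients do not depend on the losses either, the losses can supply the randomness for this last task.

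## 1 Introduction

This paper concerns the data rate needed to stabilize a plant whose dynamics and actuator gain are known only to lie in intervals. For known linear plants, the rate is fixed by the unstable poles [2,3], with an explicit correction for Markovian losses [4]. For uncertain plants, sufficient rates were given in [5,6]. Random coefficients with a known law are treated in [8,9].

Okano and Ishii obtained tight results for scalar plants, first with an uncertain state coefficient [7] and then with an uncertain actuator as well [1]. Within a class of deterministic encoders and controllers, they found that the number $N$ of symbols must satisfy
$$N>\frac{2\log(1-\Delta\nu)}{\log r}.\tag{1}$$
Here $\Delta$ and $r$ measure the uncertainty, and $\nu$ measures the losses. The bound diverges as $\Delta\nu\to1$. A divergence near the full information optimum was also found recently for $H_\infty$ control [10].

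Thus an actuator with a fixed relative error may require arbitrarily fine measurements. We ask whether this remains so when the encoder can toss coins, or whether *there is a finite rate beyond which further bits are worthless*. To our knowledge, this question has not been considered. Our results assume that the coefficients do not depend on the coins.

- For unstable scalar plants, such a rate exists, and we determine it within five bits. The limit $\Delta\nu<1$ for mean square stability survives, but the divergence in (1) disappears.
- For quadratically stabilizable plants of any order over a lossless channel, a rate independent of the stability margin suffices. This covers all stabilizable plants in which only the actuator, or only the state coefficients, are uncertain.
- For almost sure exponential stability of scalar plants, the limit itself moves: $\Delta$ is replaced by a smaller weighted logarithmic capacity.

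The use of randomization against unknown variations goes back to arbitrarily varying channels [11], and it appears in minimax dual control [13]. Unbiased rounding is a standard tool; see, e.g., [12]. The work closest to our third result is that of Altschuler and Parrilo [14] on random step sizes, from which we borrow the idea of equalizing a logarithmic potential.

The obstacle to the first two results is that rounding errors are amplified by the plant, and no stability margin is available to absorb them. We overcome it with a quantizer whose variance vanishes at the worst possible outputs. At all other outputs, the variance is paid for by the amount by which the coefficients fell short of the worst case.

Section 2 sets up the problem. Sections 3 and 4 treat mean square stability for scalar and general order plants. Section 5 treats almost sure stability, and Section 6 concludes.

*Notations:* Logarithms have base 2. We write $\|\cdot\|_1$ for the $\ell_1$ norm and $|Z|$ for the length of an interval $Z$.

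## 2 Problem setup

We take the plant and the channel from [1]. After scaling the input, the plant is
$$y_{k+1}=a_{1,k}y_k+\dots+a_{n,k}y_{k-n+1}+b_ku_k,\tag{2}$$
where $|a_{i,k}-a_i^*|\le\epsilon_i$ and $b_k\in[b_-,b_+]$, with $b_\pm:=1\pm\delta$ and $0\le\delta<1$. The state $x_k:=(y_k,\dots,y_{k-n+1})^T$ starts in $[-1,1]^n$. A *scenario* $\theta$ consists of an initial state and a sequence of admissible coefficients.

At time $k$, the encoder sends $s_k\in\{1,\dots,N\}$, so the data rate is $R=\log N$. The packet arrives if $\gamma_k=1$ and is lost if $\gamma_k=0$. The process $\gamma$ is a Markov chain with $\gamma_0=1$. It moves from 1 to 0 with probability $p\in(0,1)$ and from 0 to 1 with probability $q\in(0,1)$. We also consider the lossless channel $\gamma_k\equiv1$.

A *scheme* is a sequence of measurable maps
$$s_k=f_k(x_0,\dots,x_k,\gamma_0,\dots,\gamma_{k-1},\omega),\qquad u_k=g_k(\gamma_0s_0,\dots,\gamma_ks_k,\omega).$$
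The random element $\omega$ is independent of $\gamma$, and the inputs are required to have finite second moments. A scheme is *deterministic* if it ignores $\omega$. By $N=\infty$ we mean that packets may carry arbitrary data.

**Definition 1.** Let $J_k(\gamma):=\sup_\theta \mathrm E_\omega[y_k^2]$. A scheme makes the system *mean square stable* (MSS) if $\mathrm E_\gamma[J_k]\to0$.

**Remark 2.** As in [1], the worst scenario is chosen with knowledge of the losses. It may not depend on $\omega$. The model therefore describes exogenous parameter variations. It excludes, for instance, a gain $b_k$ that is an unknown function of $u_k$.

## 3 Scalar plants case

Let $n=1$, and write $a:=a_1^*$, $\epsilon:=\epsilon_1$, and $a_\pm:=a\pm\epsilon$. We assume $a_->1$; a negative nominal pole reduces to this case by alternating the signs of the signals. As in [1], let
$$\Delta:=\epsilon+\delta a,\qquad r:=\frac{a_-b_-}{a_+b_+},\qquad \nu^2:=1+\frac{p(a_+^2-1)}{1-(1-q)a_+^2}.$$
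We set $\nu:=\infty$ if $(1-q)a_+^2\ge1$, and $\nu:=1$ for the lossless channel. We assume $\Delta>0$, so that $r<1$.

Let $m_k:=\gamma_0+\dots+\gamma_{k-1}$ count the arrivals, and for $D>0$ let
$$G_k(D):=D^{m_k}a_+^{k-m_k}.$$

**Theorem 3.** *For the scalar plant above, the following bounds hold for all $k$ and all loss patterns.*

*(i) Every scheme, even with $N=\infty$, has $J_k\ge G_k(\Delta)^2$. If $N<\infty$, then also $J_k\ge G_k(a_+/N)^2/3$.*

*(ii) Every deterministic scheme with $N<\infty$ has*
$$J_k\ge(1-r^N)^{-2\lfloor m_k/2\rfloor}G_k(\Delta)^2.$$

*(iii) For each $D\ge\Delta$, there is a scheme with $N\le6\sqrt5\,a_+/D+18$, in which only the encoder randomizes, such that $J_k\le G_k(D)^2$.*

With $D=\Delta$, the scheme in (iii) meets the first bound of (i) with equality. The second bound of (i) shows that this equality requires $N\ge a_+/\Delta$. Since $a_+>\Delta$, the smallest rate that matches unquantized feedback lies between $\log(a_+/\Delta)$ and $\log(a_+/\Delta)+5$.

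If only the actuator is uncertain, then $a_+/\Delta=1/\delta$. Such an actuator can therefore use $\log(1/\delta)$ bits and at most five more, whatever the pole and the losses. By (ii), no such rate exists for deterministic schemes.

**Corollary 4.** *The scalar plant can be made MSS if and only if $\Delta\nu<1$. In that case, the least number of symbols satisfies*
$$a_+\nu<N_{\min}\le14a_+\nu+18,\tag{3}$$
*whereas deterministic schemes need $N>\log(1-\Delta^2\nu^2)/\log r$.*

**Remark 5.** The lower bound in (3) is the limit of [4] for a known plant with pole $a_+$. The upper bound is below $32a_+\nu$, so uncertainty costs less than five bits. Our constants are not optimized, and (1) grows slowly. The quantizer of [1] therefore uses fewer symbols than ours unless $\Delta\nu$ is very close to 1.

We construct the quantizer in Section 3.1 and prove the results in Section 3.2.

### 3.1 A quantizer whose variance vanishes at the worst outputs

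Consider a segment of length $W$, one end of which is called its *anchor*. Given an integer $L\ge1$, place nodes at distances $Wl^2/L^2$ from the anchor, for $l=0,\dots,L$. A point $y$ of the segment is rounded at random to one of its two neighboring nodes, so that the result $z$ has mean $y$.

Let $e:=y-z$, and let $\sigma$ be the length of the longer cell of the segment adjacent to $z$. The index of the node determines both $z$ and $\sigma$. If $W=0$, we set $e=\sigma=0$.

**Lemma 6.** *If $y$ is at distance $t$ from the anchor, then*
$$|e|\le\sigma\le\frac{2W}{L},\qquad \mathrm E[e^2]\le\frac{Wt}{L^2},\qquad \mathrm E[\sigma|e|]\le4\,\mathrm E[e^2].$$

**Proof.** The cells have lengths $(2l+1)W/L^2$ for $0\le l<L$, which gives the first claim. Let the neighboring nodes be at distances $t_1\le t\le t_2$. Then
$$v:=\mathrm E[e^2]=(t-t_1)(t_2-t)\le t(\sqrt{t_2}-\sqrt{t_1})^2=Wt/L^2.$$
Each of the two outcomes contributes $v/(t_2-t_1)$ to $\mathrm E|e|$. The value of $\sigma$ is $t_2-t_1$ at the node closer to the anchor, and at most $3(t_2-t_1)$ at the other. This gives the last claim. $\square$

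Our quantizer has two scaling parameters $T,S\ge0$. The first bounds the part of the output caused by the uncertainty, and the second bounds the part caused by the previous rounding error.

With $S':=\min\{T,S\}$, divide $[0,T+S]$ into
$$[0,T-S'],\qquad[T-S',T],\qquad[T,T+S].$$
The first two segments are anchored at their right ends and the third at its left end. Divide the negative half symmetrically, and round as above in a segment containing $y$. Naming the segment and the node takes $N=6(L+1)$ symbols.

**Lemma 7.** *If $y=\xi+d$ with $|\xi|\le T$ and $|d|\le S$, then*
$$L^2\,\mathrm E[e^2]\le T^2-\xi^2+S|d|.$$

**Proof.** By Lemma 6, it suffices to bound $Wt$. Note that $T(T-|\xi|)\le T^2-\xi^2$.

The first segment has positive length only if $S<T$. There, $|\xi|\le|y|+S$ gives
$$Wt=(T-S)(T-S-|y|)\le T(T-|\xi|).$$
In the second segment, $Wt=S'(T-|y|)\le T(T-|\xi|)+S|d|$. In the third, $Wt=S(|y|-T)\le S|d|$. $\square$

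### 3.2 Derivation of the bounds in Theorem 3

**Proof of Theorem 3.** (Sufficiency) Let $g:=a_+/D$ and $L:=\lceil\sqrt5\,g+1\rceil$. Then $N=6(L+1)\le6\sqrt5\,g+18$.

Start from $(T_0,S_0)=(1,0)$, and quantize $y_k$ with the parameters $(T_k,S_k)$, using fresh randomness each time. Set
$$(u_k,T_{k+1},S_{k+1})=\begin{cases}(-az_k,\ D|z_k|,\ a_+\sigma_k)&\text{if }\gamma_k=1,\\ (0,\ a_+T_k,\ a_+S_k)&\text{if }\gamma_k=0.\end{cases}$$
Both ends of the channel can carry out this update.

For the analysis, let $(\xi_0,d_0)=(y_0,0)$ and
$$(\xi_{k+1},d_{k+1})=\begin{cases}((a_k-ab_k)z_k,\ a_ke_k)&\text{if }\gamma_k=1,\\ (a_k\xi_k,\ a_kd_k)&\text{if }\gamma_k=0.\end{cases}$$
Since $|a_k-ab_k|\le\Delta\le D$, induction gives $y_k=\xi_k+d_k$ with $|\xi_k|\le T_k$ and $|d_k|\le S_k$. In particular, the output never leaves the range of the quantizer. Define
$$\Psi_k:=T_k^2-\xi_k^2+S_k|d_k|\ge0,\qquad\Phi_k:=y_k^2+\Psi_k.$$
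Note that $\Phi_0=1$.

Fix $\gamma$ and $\theta$. For $k\ge1$, let $j<k$ be the last arrival time before $k$, and let $c:=Da_+^{k-j-1}$. There are numbers $|\alpha|\le1$ and $|\beta|\le g$, not depending on $\omega$, such that
$$T_k=c|z_j|,\qquad S_k=cg\sigma_j,\qquad\xi_k=c\alpha z_j,\qquad d_k=c\beta e_j.$$
Thus $y_k=c\{\alpha y_j+(\beta-\alpha)e_j\}$.

Let $\mathrm E_j$ denote expectation given the random choices before time $j$, and let $v:=\mathrm E_j[e_j^2]$. Since $\mathrm E_j[e_j]=0$, Lemmas 6 and 7 yield
$$\begin{aligned}c^{-2}\,\mathrm E_j[\Phi_k]&\le\alpha^2y_j^2+(\beta-\alpha)^2v+(1-\alpha^2)(y_j^2+v)+4g^2v\\&\le y_j^2+(5g^2+2g+1)v\\&\le y_j^2+L^2v\le\Phi_j.\end{aligned}$$
By induction, $\mathrm E_\omega[y_k^2]\le\mathrm E_\omega[\Phi_k]\le G_k(D)^2$. This proves (iii).

(Necessity) Fix $\gamma$ and $k$. We first remove the losses. Let $t_0<\dots<t_{m-1}$ be the arrival times before $k$, where $m=m_k$, and let $t_m:=k$. On the block of times $[t_j,t_{j+1})$, hold the input coefficient at a value $\beta_j$. Let the state coefficient be $\alpha_j$ at time $t_j$ and $a_+$ during the rest of the block. Then $Y_j:=a_+^{j-t_j}y_{t_j}$ satisfies
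$$Y_{j+1}=\alpha_jY_j+\beta_jv_j,\qquad v_j:=\sum_{t_j\le i<t_{j+1}}a_+^{j-i}u_i.\tag{4}$$
The input $v_j$ is determined by $\omega$ and $s_{t_0},\dots,s_{t_j}$, so it does not depend on $(\alpha_j,\beta_j)$. Take $Y_0=1$.

For all real $y,y',v$, we have
$$\frac{b_+}{2}(a_+y+b_-v)-\frac{b_-}{2}(a_-y'+b_+v)=\Delta\,\frac{y-ry'}{1-r}.\tag{5}$$
The weights $b_\pm/2$ sum to one. Put $y=y'=Y_j$ and $v=v_j$, and use convexity of the square. It follows that one of the choices $(\alpha_j,\beta_j)=(a_\pm,b_\mp)$ gives $\mathrm E_\omega[Y_{j+1}^2]\ge\Delta^2\,\mathrm E_\omega[Y_j^2]$. This proves the first bound in (i).

For the second bound, hold the coefficients at $(a_+,1)$. For each $\omega$, we have $y_k=a_+^k(y_0-\hat y)$, where $\hat y$ takes at most $N^m$ values. If $y_0$ is uniform on $[-1,1]$, then $\mathrm{Prob}(|y_0-\hat y|\le t)\le N^mt$. Hence $\mathrm E[(y_0-\hat y)^2]\ge N^{-2m}/3$, which gives the bound.

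For (ii), it suffices to prove that, after any history, the supremum $\Lambda$ of $|Y_{j+2}|$ is at least $\Delta^2|Y_j|/(1-r^N)$. We adapt the cell comparison of [1]. Normalize $Y_j=1$.

The possible values of $Y_{j+1}$ form an interval. Let $[l,h]$ be the set of their absolute values. We claim that
$$h-r^Nl\ge\Delta.\tag{6}$$
Use (5) with $y=y'=1$ and $v=v_j$. If $l=0$, it gives $\Delta\le h$. If $l>0$, the two brackets have the same sign, so
$$\Delta\le\frac{b_+h-b_-l}{2}\le h-\frac{b_-}{b_+}l\le h-r^Nl.$$

After a change of signs, every point of $[l,h]$ is a possible value of $Y_{j+1}$. Fix coefficients producing each point, and divide the points into at most $N$ classes according to the symbol $s_{t_{j+1}}$. Two points $y,y'$ of a class are followed by the same input. With $c:=\Lambda/\Delta$, (5) therefore gives
$$c-y\ge r(c-y').$$
Taking $y=y'$ shows that $c\ge h$. The inequality extends to the endpoints of the closed convex hull of each class. These hulls cover $[l,h]$, and following a chain of them from $l$ to $h$ gives $c-h\ge r^N(c-l)$. By (6), $c\ge\Delta/(1-r^N)$, as required. $\square$

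**Proof of Corollary 4.** The expectation $\mathrm E_\gamma[G_k(D)^2]$ is the second row sum of $F^k$, where
$$F:=\begin{bmatrix}(1-q)a_+^2&qa_+^2\\pD^2&(1-p)D^2\end{bmatrix}.$$
Since $F$ is positive, this sum tends to zero if and only if both leading principal minors of $I-F$ are positive. That condition is $D\nu<1$. The same equivalence is immediate for the lossless channel.

The lower bounds now follow from Theorem 3 with $D=\Delta$, $D=a_+/N$, and $D=\Delta(1-r^N)^{-1/2}$. For the upper bound, use (iii) with some $D\in[\Delta,1/\nu)$ satisfying $6\sqrt5/D\le14\nu$. $\square$

**Remark 8.** The stability notion of [1] concerns the decoder's estimation set. In our scheme this set lies in $[-T_k-S_k,T_k+S_k]$, and it contracts at the same rate as the output. Indeed, $\mathrm E_j[z_j^2]\le\Phi_j$ gives $\mathrm E_\omega[T_k^2]\le G_k(D)^2$. Lemma 6 gives $S_k^2\le\frac45c^2(T_j^2+S_j^2)$, with $j$ and $c$ as in the sufficiency proof. Hence $\mathrm E_\omega[S_k^2]\le4G_k(D)^2$ by induction.

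## 4 General order plants case

In this section, $n$ is arbitrary and the channel is lossless. Let $M:=\prod_i\max\{1,|\lambda_i|\}$, where the $\lambda_i$ are the nominal poles. The rate $R\ge\log M$ is necessary already for the nominal plant [2,3]. Randomization does not affect this: for each $\omega$, the initial states leading to $|x_k|\le1$ occupy a volume $O((N/M)^k)$.

For $\xi\in\mathbb R$ and $x\in\mathbb R^n$, let $[\xi,x]$ be the vector consisting of $\xi$ followed by the first $n-1$ entries of $x$. Given a gain $K\in\mathbb R^n$, let $\mathcal C$ be the set of vectors $(a_1,\dots,a_n)^T+bK$ over all admissible coefficients. We call the plant *quadratically stabilizable* if there are a gain $K$, a positive definite quadratic form $V$, and $\lambda\in(0,1)$ such that
$$V([c^Tx,x])\le\lambda^2V(x)\qquad\text{for all }x\in\mathbb R^n,\ c\in\mathcal C.\tag{7}$$

We now describe the scheme. We may assume $K\ne0$, since otherwise no control is needed. Let $\xi_-(x)$ and $\xi_+(x)$ be the minimum and maximum of $c^Tx$ over $\mathcal C$, and let
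$$h:=b_+\|K\|_1+\sum_{i=1}^n\max_{c\in\mathcal C}|c_i|,\qquad L:=\lfloor12h\sqrt n\rfloor+1.$$
The decoder keeps estimates $z_j$ of $y_j$, together with bounds $\sigma_j$ on the errors $e_j:=y_j-z_j$. Initially, $z_j=0$ and $\sigma_j=1$ for $j\le0$. Let $\hat x_k:=(z_k,\dots,z_{k-n+1})^T$.

*Control.* The input is $u_k=K^T\hat x_k+w_k$. The encoder draws and transmits the correction $w_k$. For $i=1,\dots,n$, it chooses
$$w_k=\operatorname{sgn}(K_ie_{k-i+1})\,\|K\|_1\sigma_{k-i+1}\quad\text{with probability}\quad\frac{|K_ie_{k-i+1}|}{\|K\|_1\sigma_{k-i+1}},\tag{8}$$
where $0/0:=0$. With the remaining probability, $w_k=0$.

*Estimation.* The next output is rounded as in Lemma 6. The anchor is whichever of $\xi_\pm(\hat x_k)$ is nearer to $y_{k+1}$, and the segment points toward $y_{k+1}$. Let $t$ be the distance from the anchor to $y_{k+1}$. Let $j$ maximize $|e_j|$ over $k-n<j\le k$, and let $H:=h|e_j|+b_+|w_k|$. The length of the segment is
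$$W:=\begin{cases}4h\sigma_j&\text{if }t\le2H\text{ and }h|e_j|\ge b_+|w_k|,\\4b_+|w_k|&\text{if }t\le2H\text{ and }h|e_j|<b_+|w_k|,\\\{\xi_+(\hat x_k)-\xi_-(\hat x_k)\}/2&\text{if }t>2H.\end{cases}\tag{9}$$

The decoder knows the $n+2$ candidates for $W$. The packet $s_{k+1}$ specifies the anchor, the direction, the candidate, the node, and $w_{k+1}$. The packet $s_0$ specifies only $w_0$. Thus
$$N=4(n+2)(L+1)(2n+1).\tag{10}$$
This number involves neither $V$ nor $\lambda$.

**Theorem 9.** *If the plant (2) is quadratically stabilizable and the channel is lossless, then the scheme above makes the system MSS, and its rate satisfies*
$$R\le\log M+n+\tfrac52\log n+11.\tag{11}$$

When only one of the two kinds of uncertainty is present, the hypothesis is also necessary.

**Corollary 10.** *Let the channel be lossless.*

*(i) If all $\epsilon_i=0$, the plant can be made MSS if and only if $\delta M<1$.*

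*(ii) If $\delta=0$, the plant can be made MSS if and only if $\sum_i\epsilon_i<1$.*

*In both cases, necessity holds even for $N=\infty$, and a rate satisfying (11) suffices.*

The condition $\delta M<1$ is known from quadratic stabilization [15,16], and the condition in (ii) is a familiar small gain bound. The new point is that a bounded rate reaches these limits. In case (i) with $\delta>0$, packets of $\log(1/\delta)+n+\frac52\log n+11$ bits serve every plant of order $n$ that the actuator can stabilize at all. Both results are proved in the Appendix.

## 5 Almost sure stabilization of scalar plants

We return to the plant of Section 3 and the lossy channel. Let $Z:=[a_-/b_+,\,a_+/b_-]$ be the range of the ratio $a_k/b_k$. The largest input coefficient compatible with a ratio $\zeta\in Z$ is
$$\beta(\zeta):=\min\{b_+,\,a_+/\zeta\}.$$

Let $\mu_0$ be the arcsine law on $Z$. It is the equilibrium measure of the interval, so [17]
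$$\int\log|\zeta-c|\,d\mu_0(\zeta)\ge\log\frac{|Z|}{4}\quad\text{for all }c\in\mathbb R,\text{ with equality for }c\in Z.\tag{12}$$
Define $\Delta_0$ by
$$\log\Delta_0:=\log\frac{|Z|}{4}+\int\log\beta\,d\mu_0.$$
By (12) with $c=a$, this is the geometric mean of $\beta(\zeta)|\zeta-a|$. That function is at most $\Delta$ and vanishes at $\zeta=a$, so $\Delta_0<\Delta$. Evaluating the integral gives
$$\Delta_0=\frac\epsilon2\quad\text{if }\delta=0,\qquad\Delta_0=\frac{a\delta}{1+\sqrt{1-\delta^2}}\quad\text{if }\epsilon=0.$$
The second value corresponds to the rate of gradient descent with random step sizes in [14], which has one uncertain coefficient and exact observations.

We say that the output *decays* if $\limsup_k k^{-1}\log|y_k|<0$ almost surely.

**Theorem 11.** *Consider the scalar plant with $a_->1$ and $\Delta>0$, and let $p,q\in(0,1)$.*

*(i) There is a scheme under which the output decays for every scenario that is a measurable function of $\gamma$ if and only if*
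$$\Delta_0\,a_+^{p/q}<1.\tag{13}$$
*Necessity holds even for $N=\infty$, and a finite $N$ suffices.*

*(ii) Under (13), there is a deterministic scheme with finite $N$ under which the output decays for every fixed scenario, that is, every scenario not depending on $\gamma$.*

For example, take $a=2$, $p=0.05$, and $q=0.9$ as in [1], with $\epsilon=0$ and $\delta=0.6$. Then $\Delta=1.2$. By (5), every deterministic scheme over a lossless channel, even without quantization, has a fixed scenario with $|y_k|\ge1.2^k$. However, $\Delta_0=2/3$, and (13) holds. Over the lossy channel, a deterministic scheme thus makes the output decay for each fixed scenario. In this sense, packet losses can make stabilization possible.

The proof uses the following distribution of feedback gains.

**Lemma 12.** *There is a probability measure $\mu$ on $Z$ such that*
$$\int\log|\alpha-bK|\,d\mu(K)\le\log\Delta_0\qquad\text{for all }\alpha\in[a_-,a_+],\ b\in[b_-,b_+].$$

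**Proof.** For each $c\in\mathbb C\setminus Z$, there is a probability measure $\mu_c$ on $Z$ such that
$$\int\log|\zeta-K|\,d\mu_c(K)-\log|\zeta-c|$$
is constant in $\zeta\in Z$. This is the classical balayage [17], which can be checked as follows. Rescale $Z$ to $[-1,1]$, and write $c=(w+w^{-1})/2$ with $|w|<1$. The polynomial $1-2\zeta w+w^2=2w(c-\zeta)$ has its zeros on the unit circle. The logarithm of its modulus is therefore the Poisson integral of the boundary values $\log(2|\zeta-\cos\psi|)$. We take $\mu_c$ to be the law of $\cos\psi$ under the Poisson kernel at $w$, and the constant is $\log|w|$.

In the original coordinates, let $\mu$ be the average of $\mu_c$ over the circle $|c|=a_+/b_+$. By Jensen's formula, the average of $\log|\zeta-c|$ is
$$\log\max\{\zeta,a_+/b_+\}=\log a_+-\log\beta(\zeta).$$
Hence $\log\beta(\zeta)+\int\log|\zeta-K|\,d\mu(K)$ is constant on $Z$. Integrating against $\mu_0$ and using (12) identifies the constant as $\log\Delta_0$. The claim follows by taking $\zeta=\alpha/b$, since $b\le\beta(\zeta)$. $\square$

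**Proof of Theorem 11.** (Necessity) Use the reduction (4) along all arrival times, with $Y_0=1$. Let $\zeta_0,\zeta_1,\dots$ be i.i.d. with law $\mu_0$, independent of $(\gamma,\omega)$. Choose the admissible coefficients $\beta_j=\beta(\zeta_j)$ and $\alpha_j=\zeta_j\beta_j$. Almost surely no $Y_j$ vanishes, and
$$\log|Y_{j+1}/Y_j|=\log\beta(\zeta_j)+\log|\zeta_j+v_j/Y_j|.$$

Given $\gamma$, $\omega$, and $\zeta_0,\dots,\zeta_{j-1}$, this has mean at least $\log\Delta_0$ by (12). Its conditional variance is uniformly bounded. Indeed, for $c$ within distance 1 of $Z$, the second moment of $\log|\zeta_j-c|$ is bounded because $\mu_0$ has a density in $L^{3/2}$. For other $c$, the oscillation of this function on $Z$ is bounded.

The strong law for martingales and $t_j/j\to1+p/q$ give, almost surely,
$$\liminf_j j^{-1}\log|y_{t_j}|\ge\log(\Delta_0a_+^{p/q}).$$
By Fubini's theorem, there is a fixed sequence $(\zeta_j)$ for which this holds for almost all $(\gamma,\omega)$. The resulting scenario depends only on $\gamma$, so decay requires (13).

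(Sufficiency) Let $C:=b_+a_+/b_-$, $\eta:=N^{-1/2}$, and $\sigma_0:=1$. Divide $[-\sigma_k,\sigma_k]$ into $N$ equal cells, and let $z_k$ be the midpoint of the cell containing $y_k$. For gains $K_k\in Z$ chosen by the controller, set
$$(u_k,\sigma_{k+1})=\begin{cases}(-K_kz_k,\ C(|z_k|+\eta^2\sigma_k))&\text{if }\gamma_k=1,\\(0,\ a_+\sigma_k)&\text{if }\gamma_k=0.\end{cases}$$
Then $|y_k|\le\sigma_k$ for all $k$, and the encoder need not know the gains.

If $\gamma_k=1$, we have
$$|y_{k+1}|\le|a_k-b_kK_k||y_k|+C\eta^2\sigma_k,\qquad\sigma_{k+1}\le C|y_k|+2C\eta^2\sigma_k.$$
Therefore $W_k:=|y_k|+\eta\sigma_k$ satisfies
$$\log\frac{W_{k+1}}{W_k}\le\gamma_kX_k+(1-\gamma_k)\log a_+,\qquad X_k:=\log(|a_k-b_kK_k|+3C\eta).\tag{14}$$

Choose $D>\Delta_0$ with $Da_+^{p/q}<1$. The integral $\int\log(|\alpha-bK|+3C\eta)\,d\mu(K)$ is continuous in $(\alpha,b)$. By Lemma 12, it decreases to a limit at most $\log\Delta_0$ as $\eta\to0$. By compactness, we can fix $N$ so that its maximum over the admissible pairs is less than $\log D$.

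The integrand is now Lipschitz in $K$. We may thus keep this bound while replacing $\mu$ by the law of $\kappa(U)$, where $U$ is uniform on $\{0,1\}^d$ and $\kappa$ is a suitable map into $Z$.

For (i), draw the $K_k$ independently from this law. Given $\gamma$, the $X_k$ are bounded and independent, with means below $\log D$. Let $\bar\gamma:=q/(p+q)$. The strong law and (14) give
$$\limsup_k k^{-1}\log W_k\le\bar\gamma\log D+(1-\bar\gamma)\log a_+<0.\tag{15}$$

For (ii), we combine von Neumann's extraction of fair bits [18] with a short random seed, in the spirit of [19]. The times between arrivals are i.i.d. and nonconstant. Comparing them in disjoint pairs and discarding ties produces independent fair bits at a positive rate. Group these bits into $U_0,U_1,\dots\in\{0,1\}^d$. For $k\ge1$ with binary digits $k_i$, let
$$K_k^\circ:=\kappa\Big(\bigoplus_{i:\,k_i=1}U_i\Big),$$
where $\oplus$ is addition modulo 2. These gains are pairwise independent and have the required law.

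Use $K_k=K_k^\circ$ if the necessary bits were produced by time $k/2$. Use $K_k=a$ otherwise, and at $k=0$. This scheme is deterministic. Only $O(\log k)$ bits are needed, so almost surely $K_k=K_k^\circ$ for all large $k$. For a fixed scenario, the strong law for bounded uncorrelated variables gives
$$\limsup_k k^{-1}\sum_{j<k}X_j\le\log D.$$

It remains to insert the factors $\gamma_j$. Fix $l\ge1$, and let $\hat\gamma_j:=\mathrm E[\gamma_j\mid\gamma_0,\dots,\gamma_{j-l}]$. For $j\ge2l$, the variable $X_j$ is a function of $\gamma_0,\dots,\gamma_{j-l}$. Hence the terms $(\gamma_j-\hat\gamma_j)X_j$ are bounded martingale differences along each residue class modulo $l$, and their averages tend to zero. Moreover, $|\hat\gamma_j-\bar\gamma|\le|1-p-q|^l$. Letting $l\to\infty$ shows that $k^{-1}\sum_{j<k}(\gamma_j-\bar\gamma)X_j\to0$ almost surely. Thus (15) holds again. $\square$

## 6 Conclusion

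We have examined which of the limitations in [1] persist under randomization that the coefficients cannot observe. For mean square stability of scalar plants, the limits on uncertainty and losses persist, while the required rate stays within five bits of that for a known plant. A bound independent of the margin also holds for quadratically stabilizable plants over a lossless channel. For almost sure exponential stability of scalar plants, the exact limit becomes (13).

The exact value of $N_{\min}$ in (3) remains open. So does the extension of Theorem 9 to lossy channels and to plants that are not quadratically stabilizable.

## Appendix: Proofs of Theorem 9 and Corollary 10

**Proof of Theorem 9.** Fix a scenario, and normalize $V$ so that $\xi\mapsto V([\xi,x])$ is a monic quadratic. Let $c_k\in\mathcal C$ be the closed loop coefficient vector at time $k$, and define
$$\xi_k:=c_k^Tx_k,\qquad Q_k:=(\xi_+(x_k)-\xi_k)(\xi_k-\xi_-(x_k)),\qquad\Sigma_k:=\sum_{i=1}^n\sigma_{k-i+1}|e_{k-i+1}|.$$

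First, we bound the growth of $V$. The function $V([\xi,x])+(\xi_+(x)-\xi)(\xi-\xi_-(x))$ is affine in $\xi$. By (7), it is at most $\lambda^2V(x)$ at $\xi=\xi_\pm(x)$, and hence between these points.

By (8), the correction $w_k$ has conditional mean $K^T(x_k-\hat x_k)$. The conditional mean of $b_+^2w_k^2$ is at most $h^2\Sigma_k$. Since
$$y_{k+1}=\xi_k+b_k\{w_k-K^T(x_k-\hat x_k)\},\tag{16}$$
we obtain
$$\mathrm EV(x_{k+1})\le\lambda^2\,\mathrm EV(x_k)-\mathrm EQ_k+h^2\,\mathrm E\Sigma_k.\tag{17}$$

Second, we show that $t\le W$, so that the rounding is well defined, and that
$$Wt\le4Q_k+16h^2\Sigma_k+16b_+^2w_k^2.\tag{18}$$
In the first case of (9), $t\le4h|e_j|$. In the second, $t\le4b_+|w_k|$. Both claims follow in these cases.

For the third case, (16) and the definition of $h$ give
$$|y_{k+1}-\xi_k|+\max_\pm|\xi_\pm(\hat x_k)-\xi_\pm(x_k)|\le H.$$
If $y_{k+1}$ were outside $[\xi_-(\hat x_k),\xi_+(\hat x_k)]$, this would imply $t\le H$. So it is inside, and $t\le W$.

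Let $t'\le t''$ be the distances from $\xi_k$ to the two points $\xi_\pm(x_k)$, so that $Q_k=t't''$. Then $t'\ge t-H>t/2>H$, and $W\le(t'+t'')/2+H\le2t''$. Hence $Wt\le4Q_k$, which proves (18).

Let $\rho_k:=\mathrm E[\sigma_k|e_k|]$. Lemma 6 and (18) yield
$$\frac{L^2}{16}\rho_{k+1}\le\mathrm EQ_k+8h^2\,\mathrm E\Sigma_k.\tag{19}$$

Third, we combine the two estimates. Let $\Omega_k:=\sum_{i=1}^n\frac{n-i+1}{n}\rho_{k-i+1}$. Then $\Omega_{k+1}=\Omega_k+\rho_{k+1}-\mathrm E\Sigma_k/n$, and $\Omega_k\le\mathrm E\Sigma_k$. Adding (17) and (19) cancels $\mathrm EQ_k$. Since $L^2>144nh^2$, we get
$$\mathrm EV(x_{k+1})+\frac{L^2}{16}\Omega_{k+1}\le\lambda^2\,\mathrm EV(x_k)+\Big(1-\frac1n+\frac{144h^2}{L^2}\Big)\frac{L^2}{16}\Omega_k.$$
Both factors on the right are less than one, and the initial values are bounded uniformly in $\theta$. Hence $J_k\to0$ exponentially.

Finally, we count the symbols. By (7), each $c\in\mathcal C$ defines a Schur polynomial, so $|c_i|\le\binom ni$. Likewise, $|a_i^*|\le\binom niM$. Since $(a_1^*,\dots,a_n^*)^T+b_+K\in\mathcal C$, it follows that
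$$h\le2^n(M+2)\le3\cdot2^nM.$$
By (10), $N\le36n^2(12h\sqrt n+2)<2^{11}n^{5/2}2^nM$, which is (11). $\square$

**Proof of Corollary 10.** (i) Suppose first that $M>1$. Let $\bar x_{k+1}=A\bar x_k+Bb_ku_k$ be the subsystem formed by the poles outside the closed unit disk. It is controllable, and $|\det A|=M$.

The matrix $X:=\sum_{j\ge1}A^{-j}BB^T(A^{-j})^T$ is positive definite and satisfies $AXA^T=X+BB^T$. Let $P:=X^{-1}$. Taking determinants and inverses gives
$$B^TPB=M^2-1,\qquad A^{-T}PA^{-1}=P-PBB^TP/M^2.$$
With $\bar V(x):=x^TPx$ and $g:=B^TPAx$, we obtain
$$\bar V(Ax+Bbu)-\bar V(x)=\frac{g^2}{M^2}+2gbu+(M^2-1)b^2u^2.\tag{20}$$

Give $b=b_\pm$ the weights $b_\mp/2$. Then both $b$ and $b^2$ have mean $1-\delta^2$. For every $u$, the mean of (20) is therefore at least
$$g^2\,\frac{\delta^2M^2-1}{M^2(M^2-1)}.\tag{21}$$
If $\delta M\ge1$, which forces $M>1$, start from $\bar x_0\ne0$. We can choose $b_k\in\{b_-,b_+\}$ successively so that $\mathrm E_\omega\bar V(\bar x_k)$ never decreases. Thus the system is not MSS.

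Conversely, the input $u=-g/(M^2-1)$ makes (20) at most (21) for every admissible $b$. Let $\delta M<1$. If the nominal plant is stable, take $K=0$. Otherwise, apply this observation to the full system matrices divided by some $\lambda<1$. Choose $\lambda$ so close to 1 that the scaled system still satisfies $\delta M<1$.

This gives a linear feedback and a quadratic form that contracts by $\lambda^2$ on the modes of modulus greater than $\lambda$. The remaining modes are stable and are driven only by this input. Adding a small multiple of a Lyapunov form for them yields (7), and Theorem 9 applies.

(ii) If $\sum_i\epsilon_i<1$, take $K_i=-a_i^*$, and choose $\epsilon_i'>\epsilon_i$ with $\sum_i\epsilon_i'=1$. Write $x(i)$ for the entries of $x$, and let
$$V(x):=\sum_i\Big(\sum_{j\ge i}\epsilon_j'\Big)x(i)^2.$$
By the Cauchy–Schwarz inequality,
$$V([c^Tx,x])-V(x)=(c^Tx)^2-\sum_i\epsilon_i'x(i)^2\le-\sum_i(\epsilon_i'-\epsilon_i)x(i)^2.$$
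Thus (7) holds, and Theorem 9 applies.

If $\sum_i\epsilon_i\ge1$, start from $x_0=(1,\dots,1)^T$. The mean input at time $k$ does not depend on the coefficients at time $k$. These can therefore be chosen so that
$$|\mathrm E_\omega y_{k+1}|\ge\sum_i\epsilon_i|\mathrm E_\omega y_{k-i+1}|.$$
By induction, $|\mathrm E_\omega y_k|\ge1$ for all $k$, so the system is not MSS. $\square$
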